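\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[a4paper,margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H^{d-1}}
\newcommand{\X}{\mathfrak X}
\newcommand{\eps}{\varepsilon}
\newcommand{\per}{\mathrm{Per}}
\newcommand{\sbv}{\mathrm{SBV}}
\newcommand{\bv}{\mathrm{BV}}
\newcommand{\restr}{\,\llcorner\,}
\newcommand{\proofpart}[2]{\par\medskip\noindent\emph{Part #1: #2.}\ }

\title[Open optimal shapes for functionals with a boundary integral]{A short proof of the existence of open optimal shapes for functionals with a boundary integral}
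\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Buttazzo and Maiale stated that shape functionals with a boundary term of Robin type have an optimal domain which is open, has finite perimeter, and realizes the infimum over Lipschitz sets. We give a short proof that uses only textbook facts on $\bv$ functions and the gradient bound for $p$-harmonic functions. The statement needs a correction: we add three conditions, satisfied by the model integrands, and show that it is false if any one of them is omitted. We also remove the original restriction on the exponents.
\end{abstract}

\maketitle

\section{Introduction}

Fix $p>1$ and a bounded open Lipschitz set $D\subset\R^d$, $d\ge2$. Call $\cA(D)$ the family of open subsets of $D$ whose boundary is rectifiable and has finite $\cH$ measure. This note concerns the following question, studied by Buttazzo and Maiale in \cite{BM}.

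\begin{quote}
{\bf Problem.} Show that the functional
$$\cJ(\Om):=\inf_{u\in W^{1,p}(\Om)}\left\{\int_\Om j(x,u,\nabla u)\,dx+\int_{\partial\Om}\big[g(x,u^+)+g(x,u^-)\big]\,d\cH\right\}$$
has a minimum on $\cA(D)$, equal to its infimum over Lipschitz sets.
\end{quote}

\noindent Here $u$ is extended by zero, $u^\pm$ are its two traces, and $g(x,0)=0$. On a Lipschitz set the last term is thus the usual boundary integral. The model case is
\begin{equation}\label{model}
j(x,s,\xi)=L|\xi|^p-f(x)s+c,\qquad g(x,s)=\beta|s|^q,
\end{equation}
with $L,c,\beta>0$ and $0\le f\in L^\infty(D)$. For $p=q=2$ it gives the Poisson equation with a Robin condition.

As in the works of Bucur--Luckhaus \cite{BL}, Bucur--Giacomini \cite{BG16} and Caffarelli--Kriventsov \cite{CK}, the optimal set is sought in the form $\{\bar u\ne0\}$, where $\bar u$ minimizes
$$\cF(u):=\int_{\{u\ne0\}}j(x,u,\nabla u)\,dx+\int_{J_u}\big[g(x,u^+)+g(x,u^-)\big]\,d\cH .$$
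The argument of \cite{BM} bounds $\bar u$ from above through the asymptotics of Robin eigenvalues, and from below through a De Giorgi iteration. It also imports three substantial theorems: a Faber--Krahn inequality in $\sbv$ \cite{BG15,BGT}, the essential closedness of the jump set of almost-quasi minimizers \cite{BG16}, and the density theorem of Cortesani--Toader \cite{CT}. For related insulation problems, shorter proofs are known for the lower bound \cite{CK,AC} and, when there is an Euler--Lagrange equation, for the upper bound \cite{ACNT}. Closedness of the jump set is obtained in this literature from the compactness method of De Giorgi--Carriero--Leaci \cite{DCL} or from the monotonicity formula of \cite{BL}. Our proof assumes none of these results.

{\it The theorem of \cite{BM} is false under the hypotheses printed there.} We prove it under three further conditions, (h1)--(h3) below, which hold for \eqref{model}. Section \ref{sec:comments} shows that none of them can be omitted. In other respects our hypotheses are weaker; in particular, every $q\in(1,p]$ is allowed. The proof has four steps.
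\begin{enumerate}
\item A minimizer exists by the direct method (Section \ref{sec:ex}). The Faber--Krahn inequality needed for coercivity follows from one application of the coarea formula, with the weight of Bossel and Daners \cite{Bo,Da,BD}.
\item A single differential inequality bounds $\bar u$ on both sides (Section \ref{sec:per}). For the lower bound this is the argument of \cite[Theorem 3.2]{CK} and \cite{AC}. We observe that it works equally well at infinity.
\item The jump set is essentially closed (Section \ref{sec:closed}). In a ball of small energy we replace $\bar u$ by a Lipschitz function and make one $p$-harmonic comparison. No compactness argument is needed. The use of Lipschitz truncation to avoid compactness is borrowed from the Sobolev setting of Diening--Stroffolini--Verde \cite{DSV}.
\item The optimal set is approximated from inside by sublevel sets of a sum of cut-off functions (Section \ref{sec:approx}). Hence $\partial D$ needs no separate treatment. Related interior approximations for the perimeter appear in \cite{Sch,CLT}.
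\end{enumerate}

\section{Preliminaries and main results}

We write $\chi_A$ for the characteristic function of $A$, $\partial^*A$ for its reduced boundary, $p'$ for the conjugate exponent of $p$, and $\omega_{d-1}$ for the measure of the unit ball of $\R^{d-1}$. The approximate lower and upper limits of $u$ are $u^-\le u^+$, and $J_u:=\{u^-<u^+\}$.

\subsection{Standard facts on $\sbv$ functions}

Let $T_k(s):=\operatorname{sign}(s)\big((|s|\wedge k)-1/k\big)_+$. As in \cite{BM}, we work in
$$\X_D:=\big\{u:\R^d\to\R\ :\ u=0\text{ outside }D,\ T_k(u)\in\sbv(\R^d)\text{ for all }k\big\}.$$
A function $u\in\X_D$ inherits from its truncations an approximate gradient $\nabla u$, which vanishes a.e.\ on each level set, and one-sided traces $u^\pm$ on $J_u$. Put
$$S(u):=\int_{J_u}\big(|u^+|^q+|u^-|^q\big)\,d\cH .$$
The chain rule for $T_k(u)$ gives, as $k\to\infty$,
\begin{equation}\label{chain}
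\big|D(|u|^{q-1}u)\big|(\R^d)\le q\int\big(|u|^q+|\nabla u|^q\big)\,dx+S(u).
\end{equation}

We use freely the basic theory in \cite{AFP}: the Sobolev, isoperimetric and maximal inequalities, compactness in $\bv$, and gluing along sets of finite perimeter. We also need the following facts.

\begin{enumerate}[label=(F\arabic*),itemsep=.3em]
\item {\it Blow-up} \cite[Chapters 2 and 3]{AFP}. Let $K$ be rectifiable with $\cH(K)<\infty$, let $\psi\in L^1$ and $u\in\bv$. For $\cH$-a.e.\ $x\in\R^d$, as $r\to0$,
$$r^{1-d}\int_{B_r(x)}|\psi|\,dy\to0,\qquad r^{1-d}\,\cH(K\cap B_r(x))\to\omega_{d-1}\chi_K(x).$$
At $\cH$-a.e.\ $x\in K$ the set $K$ has an approximate tangent plane, and the traces of $u$ on its two sides are $u^\pm(x)$.

\item {\it Coarea} \cite[Theorem 3.40]{AFP}. If $0\le u\in\X_D$, then for a.e.\ $t>0$ the set $\{u>t\}$ has finite perimeter and $\partial^*\{u>t\}\subset\{u^-\le t\le u^+\}$. For every Borel $\varphi\ge0$,
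$$\int\varphi(u)|\nabla u|\,dx=\int_0^\infty\varphi(t)h(t)\,dt,\qquad h(t):=\cH\big(\partial^*\{u>t\}\setminus J_u\big).$$

\item {\it Closure} \cite[Theorem 4.7]{AFP}. Let $v_n\in\sbv(\R^d)$ vanish outside $D$ and converge a.e.\ to $v$, with $\|v_n\|_\infty+\|\nabla v_n\|_p+\cH(J_{v_n})$ bounded. Then $v\in\sbv(\R^d)$, $\nabla v_n\rightharpoonup\nabla v$ in $L^p$, and the singular parts $D^sv_n$ converge weakly$^*$ to $D^sv$.

\item {\it Ioffe's theorem} \cite[Theorem 5.8]{AFP}. If $F(x,s,\xi)\ge0$ is jointly measurable, lower semicontinuous in $(s,\xi)$ and convex in $\xi$, then $\int_DF(x,u,\xi)\,dx$ is sequentially lower semicontinuous for strong $L^1$ convergence of $u$ and weak $L^1$ convergence of $\xi$.

\item {\it Lipschitz truncation} (see the proofs of \cite[Theorems 5.34 and 5.36]{AFP}). Set $\cM\mu(x):=\sup_{r>0}\mu(B_r(x)\cap B_1)/|B_r|$. If $u\in\bv(B_1)$ and $\lambda>0$, some $C(d)\lambda$-Lipschitz function equals $u$ a.e.\ in $B_1\cap\{\cM|Du|\le\lambda\}$.

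\item {\it Gradient bound} (see for instance \cite{FF}). If $w\in W^{1,p}(B_\rho)$ is $p$-harmonic, then $\sup_{B_{\rho/2}}|\nabla w|^p\le C(d,p)\rho^{-d}\int_{B_\rho}|\nabla w|^p\,dx$.
\end{enumerate}

\subsection{Assumptions on the integrands}

Write $j_0(x,s):=j(x,s,0)$. Let $B_R$ be the ball with $|B_R|=|D|$, and for $b>0$ let
$$\lambda_b:=\min\Big\{\int_{B_R}|\nabla z|^q\,dx+b\int_{\partial B_R}|z|^q\,d\cH\ :\ z\in W^{1,q}(B_R),\ \|z\|_q=1\Big\}.$$
We keep the labels of \cite{BM}. Below, $1<q\le p$, the constants $L,\beta_1,\beta_2,\eps_0,M_0,C_j$ are positive, and the conditions on $j$ are required for a.e.\ $x\in D$.
\begin{enumerate}[label=(j\arabic*)]
\item $j$ is jointly measurable, lower semicontinuous in $(s,\xi)$ and convex in $\xi$.
\item $0\le j_0(\cdot,0)\in L^1(D)$.
\item $j\ge j_0+L|\xi|^p$ and $j_0\ge-\kappa|s|^q-a(x)$, with $0\le a\in L^1(D)$ and $0\le\kappa<L\lambda_{\beta_1/L}$.
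\item $j_0(x,\cdot)$ is nonincreasing on $(-\infty,\eps_0)$.
\item $j=j_0+L|\xi|^p$, and $j_0(x,s)-j_0(x,t)\ge-C_js^q$ for $s\ge t>M_0$.
\end{enumerate}
\begin{enumerate}[label=(g\arabic*)]
\item $g$ is measurable in $x$ and lower semicontinuous in $s$.
\item $g(x,0)=0$.
\item $g(x,s)\ge\beta_1|s|^q$.
\item $g(x,s)\le\beta_2|s|^q$.
\end{enumerate}
In \cite{BM} it is also assumed that $\kappa\le L\lambda_{\beta_1/L}/(2q)$ and that $q$ exceeds a threshold depending on $p$ and $d$. We need neither. The conditions that must be added are these.
\begin{enumerate}[label=(h\arabic*)]
\item $g$ is lower semicontinuous in $(x,s)$ and continuous in $x$.
\item There are $c,s_0>0$ such that $j_0(x,s)\ge c$ for $0<s\le s_0$.
\item For each $M$ there is $a_M\in L^d(D)$ such that $|j_0(x,s)|\le a_M(x)$ for $0\le s\le M$.
\end{enumerate}
Conditions like (h1) and (h3) are used tacitly in \cite{BM}, where a semicontinuity theorem for continuous surface integrands is applied and the contribution of $j_0$ in a ball $B_\rho$ is bounded by $C\rho^d$. Condition (h2) says that volume has a positive price where $u$ is small.

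We set $g(x,\pm\infty):=+\infty$, and $\cF(u):=+\infty$ if $u\notin L^q$. By Lemma \ref{poincare} below, the gradient term or the jump term is infinite for such a $u$ in any case.

\subsection{Main results}

The three statements correspond to Theorems 2.12--2.14 of \cite{BM}. For a set $\Om\subset D$ that is only measurable, the shape functional is understood as
$$\cJ^*(\Om):=\inf\Big\{\cF(u)+\int_{\Om\cap\{u=0\}}j_0(x,0)\,dx\ :\ u\in\X_D,\ u=0\text{ outside }\Om\Big\}.$$

\begin{theorem}\label{thm1}
Assume (j1)--(j3), (g1)--(g3) and (h1). Then $\cF$ has a minimizer $\bar u$ in $\X_D$, and $\{\bar u\ne0\}$ minimizes $\cJ^*$ among the measurable subsets of $D$.
\end{theorem}

\begin{theorem}\label{thm2}
Assume also (j4), (g4) and (h2). Then every minimizer $\bar u$ is nonnegative, belongs to $\sbv(\R^d)$, and satisfies $\cH(J_{\bar u})<\infty$ and $\bar u\ge\alpha$ a.e.\ in $\{\bar u>0\}$ for some $\alpha>0$. The set $\{\bar u>0\}$ has finite perimeter, so its essential boundary is rectifiable and has finite measure.
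\end{theorem}

\begin{theorem}\label{thm3}
Assume also (j5) and (h3). Then $\bar u$ is bounded, $\{\bar u>0\}$ coincides a.e.\ with an open set $\Om_*\in\cA(D)$, and
$$\cF(\bar u)=\cJ(\Om_*)=\min_{\cA(D)}\cJ=\inf\big\{\cJ(\Om)\ :\ \Om\in\cA(D),\ \Om\text{ Lipschitz}\big\}.$$
The infimum is unchanged if only smooth sets $\Om\Subset\Om_*$ are allowed.
\end{theorem}

\section{Proof of Theorem \ref{thm1}: a minimizer exists}\label{sec:ex}

\subsection{From sets to functions}

If $\Om\in\cA(D)$ and $u\in W^{1,p}(\Om)$, the zero extension of $u$ lies in $\X_D$ and has $J_u\subset\partial\Om$ up to an $\cH$-null set. This is \cite[Proposition 4.4]{AFP} applied to $T_k(u)$. Since $g\ge0$ and $j_0(\cdot,0)\ge0$, we get
\begin{equation}\label{reduction}
\cJ\ge\cJ^*\ \text{ on }\cA(D),\qquad \cJ^*\ge\inf\cF,\qquad \cJ^*(\{u\ne0\})\le\cF(u)\ \text{ for }u\in\X_D.
\end{equation}
It is therefore enough to minimize $\cF$.

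\subsection{The direct method}

\begin{lemma}\label{poincare}
For $u\in\X_D$ and $b>0$ we have $\lambda_b\int|u|^q\,dx\le\int|\nabla u|^q\,dx+bS(u)$.
\end{lemma}

\begin{proof}
The first eigenfunction of $B_R$ is a positive decreasing function $z$ of $r=|x|$ (see \cite{BD}). In terms of $\sigma:=(-z'/z)^{q-1}$, its equation reads
$$\sigma'+\frac{d-1}r\,\sigma=\lambda_b+(q-1)\sigma^{q'},\qquad\sigma(0)=0,\qquad\sigma(R)=b.$$
At an interior critical point $\sigma''=(d-1)\sigma/r^2$. So $\sigma$ has no positive interior maximum, and $0\le\sigma\le b$.

Replacing $u$ by $|T_k(u)|$, we may assume that $u$ is nonnegative and bounded. Let $u^*$ be its symmetric decreasing rearrangement, with $\{u^*>t\}=B_{\rho(t)}\subset B_R$. The divergence theorem for $\sigma x/|x|$ on each $B_{\rho(t)}$, the isoperimetric inequality and (F2) give
\begin{align*}
\int_{B_R}\big(\lambda_b+(q-1)\sigma^{q'}\big)(u^*)^q\,dx
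&=\int_0^\infty qt^{q-1}\sigma(\rho(t))\,\per(B_{\rho(t)})\,dt\\
&\le\int_0^\infty qt^{q-1}\sigma(\rho(t))\,\per(\{u>t\})\,dt\\
&\le\int qu^{q-1}\sigma(\rho(u))|\nabla u|\,dx+bS(u).
\end{align*}
Let $N$ be the countable set of values $t$ with $|\{u=t\}|>0$. Then $\nabla u=0$ a.e.\ in $\{u\in N\}$, and $\rho(u^*(x))=|x|$ whenever $u^*(x)\notin N$. By Young's inequality and equimeasurability, the last integral is at most
$$\int|\nabla u|^q\,dx+(q-1)\int_{\{u\notin N\}}\sigma(\rho(u))^{q'}u^q\,dx\le\int|\nabla u|^q\,dx+(q-1)\int_{B_R}\sigma^{q'}(u^*)^q\,dx.$$
The terms containing $\sigma^{q'}$ cancel, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
Let $(u_n)$ be a minimizing sequence, with $\cF(u_n)\le\cF(0)=0$. We pass to subsequences without relabelling.

\proofpart{1}{Compactness}
By (j3), (g3), Lemma \ref{poincare} and $|\xi|^q\le1+|\xi|^p$,
\begin{equation}\label{coercive}
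\int\big(|v|^q+|\nabla v|^p\big)\,dx+S(v)\le C\qquad\text{whenever }\cF(v)\le0.
\end{equation}
By \eqref{chain}, $|u_n|^{q-1}u_n$ is bounded in $\bv$. Hence $u_n\to u$ a.e.\ and in $L^q$, with $|u|^{q-1}u\in\bv$; in particular $u^\pm$ are finite $\cH$-a.e. Also $\nabla u_n\rightharpoonup\xi$ in $L^p$ for some $\xi$. Since $\cH(J_{T_k(u_n)})\le k^qS(u_n)$, (F3) shows that $u\in\X_D$ and that
$$\chi_{\{1/k<|u_n|<k\}}\nabla u_n\rightharpoonup\chi_{\{1/k<|u|<k\}}\nabla u\qquad\text{for all }k.$$
Therefore $\xi=\nabla u$ a.e.\ in $\{u\ne0\}$.

\proofpart{2}{The volume term}
Put $F(x,s,\xi):=j(x,s,\xi)-j_0(x,0)\chi_{\{0\}}(s)$. This integrand is lower semicontinuous in $(s,\xi)$ by (j2), and $F(x,0,\xi)\ge0=F(x,0,0)$. Applying (F4) to $F+\kappa|s|^q+a$, we find
$$\liminf_n\int_{\{u_n\ne0\}}j(x,u_n,\nabla u_n)\,dx\ge\int_DF(x,u,\xi)\,dx\ge\int_{\{u\ne0\}}j(x,u,\nabla u)\,dx.$$

\proofpart{3}{The jump term}
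We argue by duality, as for jointly convex integrands in \cite{AFP}. The measures $\mu_n:=[g(x,u_n^+)+g(x,u_n^-)]\cH\restr J_{u_n}$ are bounded, so they converge weakly$^*$ to some $\mu$. Let $\phi\in C^1_c(\R^d\times(\R\setminus\{0\}))$ satisfy $|\phi|\le g$. Then (F3) applies to $v_n:=\phi(\cdot,u_n)$, and $|D^sv_n|\le\mu_n$. In the limit,
$$|\phi(x,u^+)-\phi(x,u^-)|\,\cH\restr J_u\le\mu.$$
Take the supremum over a countable, uniformly dense family of such $\phi$. For $s\ne t$ we have $\sup_\phi|\phi(x,s)-\phi(x,t)|=g(x,s)+g(x,t)$: use (h1), (g2) and two bumps of opposite sign. Thus the jump term of $\cF(u)$ is at most $\mu(\R^d)\le\liminf_n\mu_n(\R^d)$, and $u$ is a minimizer.
\end{proof}

\section{Proof of Theorem \ref{thm2}: the perimeter is finite}\label{sec:per}

From now on $u=\bar u$ is a minimizer, so it satisfies \eqref{coercive}. By (g2) we have $\cF(u)=\cF(u\vee0)+\cF(u\wedge0)$, and hence $\cF(u\wedge0)\le0$. By (j2) and (j4), $j_0(x,s)\ge0$ for $s<0$. So $\nabla(u\wedge0)=0$ and $S(u\wedge0)=0$, and Lemma \ref{poincare} gives $u\ge0$.

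\begin{proposition}\label{bounds}
Let the assumptions of Theorem \ref{thm2} hold.
\begin{enumerate}[label=(\alph*)]
\item There is $\alpha>0$ with $|\{0<u\le\alpha\}|=0$.
\item If (j5) holds, there is $M$ with $|\{u>M\}|=0$.
\end{enumerate}
\end{proposition}

\begin{proof}
We treat both cases at once, with the notation
$$\text{(a)}\quad I_t=(0,t],\ \ m=0,\ \ t\to0;\qquad\qquad\text{(b)}\quad I_t=(t,\infty),\ \ m=M_0+1,\ \ t\to\infty.$$
All estimates are for a.e.\ $t$ close enough to its limit. The sets $A_t:=\{u\in I_t\}$ satisfy $|A_t|\to0$. With $h$ as in (F2), define the finite quantities
$$S_t:=\sum_\pm\int_{J_u\cap\{u^\pm\in I_t\}}(u^\pm)^q\,d\cH,\qquad e(t):=\int_{A_t}\big(1+u^q+|\nabla u|^q\big)\,dx+S_t+t^qh(t).$$
Discarding countably many $t$, we have $u^\pm\ne t$ at $\cH$-a.e.\ point of $J_u$.

Compare $u$ with the function equal to $m$ in $A_t$ and to $u$ elsewhere. On $J_u$, each trace lying in $I_t$ is replaced by $m$. New jumps appear only on $\partial^*\{u>t\}\setminus J_u$, with traces $t$ and $m$. In case (a) we use (h2). In case (b) we use (j5) and the bound $g(x,s)-g(x,m)\ge\beta_1s^q/2$, valid for large $s$. Minimality gives, respectively,
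\begin{align*}
\int_{A_t}\big(L|\nabla u|^p+c\big)\,dx+\beta_1S_t&\le\beta_2t^qh(t),\\
\int_{A_t}\big(L|\nabla u|^p-C_ju^q\big)\,dx+\tfrac12\beta_1S_t&\le2\beta_2t^qh(t).
\end{align*}
Since $|\xi|^q\le1+|\xi|^p$, and since $u\ge1$ on $A_t$ in case (b), both inequalities imply
$$e(t)\le Ct^qh(t)+C\int_{A_t}u^q\,dx.$$
On the other hand $S(u\chi_{A_t})\le S_t+t^qh(t)$. So \eqref{chain} and the Sobolev inequality for $u^q\chi_{A_t}$ give
\begin{equation}\label{sobolev}
\int_{A_t}u^q\,dx\le C|A_t|^{1/d}e(t).
\end{equation}
As $|A_t|\to0$, this term can be absorbed, and $e(t)\le Ct^qh(t)$.

The function $\phi(t):=\int_{A_t}u^{q-1}|\nabla u|\,dx=\int_{I_t}s^{q-1}h(s)\,ds$ is bounded, monotone and absolutely continuous, with $t|\phi'(t)|=t^qh(t)$. Put $\theta:=1/(dq')$. By H\"older's inequality, \eqref{sobolev} and $|A_t|\le e(t)$,
$$\phi(t)\le C\big(e(t)^{1+1/d}\big)^{1/q'}e(t)^{1/q}=Ce(t)^{1+\theta}\le C\big(t|\phi'(t)|\big)^{1+\theta}.$$
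Thus $|(\phi^{\theta/(1+\theta)})'|\ge1/(Ct)$ as long as $\phi>0$. But $1/t$ is integrable neither at $0$ nor at $\infty$, so $\phi$ vanishes for all $t$ close to the limit. For a.e.\ such $t$ we get $|A_t|\le e(t)\le Ct|\phi'(t)|=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
By (a), $u^+\ge\alpha$ on $J_u$, so $\int_{J_u}(1+u^+)\,d\cH\le CS(u)<\infty$. For large $k$ the function $u\wedge k$ is a Lipschitz function of $T_k(u)$, so it lies in $\sbv$. These functions form a Cauchy sequence in the $\bv$ norm, because $u,\nabla u\in L^1$ and $u^+$ is integrable on $J_u$. Hence $u\in\sbv(\R^d)$, and $\chi_{\{u>0\}}=(u\wedge\alpha)/\alpha\in\bv(\R^d)$.
\end{proof}

\section{Proof of Theorem \ref{thm3}: the optimal set is open}

\subsection{The jump set is essentially closed}\label{sec:closed}

Consider the Mumford--Shah energy
$$E(u,U):=\int_U|\nabla u|^p\,dx+\cH(J_u\cap U).$$
The rescaled function $u_r(y):=r^{-1/p'}u(ry)$ satisfies $E(u_r,U)=r^{1-d}E(u,rU)$. The next two lemmas concern arbitrary $\sbv$ functions. The first is a weak form of the Poincar\'e inequality of \cite{DCL}.

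\begin{lemma}\label{median}
Let $U$ be open, bounded and convex, let $m$ be a median of $u\in\sbv(U)$, and let $0<\theta\le1$. Then
$$\big|\{|u-m|>\theta\}\big|\le C(U,p)\big(\theta^{-p}E(u,U)\big)^{d/(d-1)}.$$
\end{lemma}

\begin{proof}
The function $w:=\big(1\wedge\theta^{-1}(u-m)_+\big)^p$ vanishes on at least half of $U$. By the Sobolev--Poincar\'e and Young inequalities,
$$\|w\|_{\frac d{d-1}}\le\frac C\theta\int_Uw^{1/p'}|\nabla u|\,dx+C\cH(J_u\cap U)\le\frac12\|w\|_{\frac d{d-1}}+C\theta^{-p}E(u,U).$$
This bounds the measure of $\{u-m>\theta\}$, where $w=1$. The same argument applies to $-u$.
\end{proof}

The second lemma combines Ambrosio's Lipschitz truncation in $\sbv$ \cite{A94} with the choice of a good level, as in \cite{DMS,DSV}. See \cite{CCI} for a related approximation in elasticity. The point is that the error is an arbitrarily small fraction of the energy.

\begin{lemma}\label{lipschitz}
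For each $\delta\in(0,1)$ there is $\eps>0$ with the following property. If $u\in\sbv(B_r)$ and $E:=E(u,B_r)\le\eps r^{d-1}$, there is a Lipschitz function $v$ such that $Z:=B_r\cap\{v\ne u\}$ satisfies
$$\frac{|Z|}r+\int_Z|\nabla v|^p\,dx\le C(d,p)\,\delta E.$$
\end{lemma}

\begin{proof}
By scaling we take $r=1$. The maximal theorem in $L^p$ gives
$$\int_1^{e^{1/\delta}}\lambda^p\,\big|\{\cM|\nabla u|>\lambda\}\big|\,\frac{d\lambda}\lambda\le CE.$$
So we can fix $\lambda\in[1,e^{1/\delta}]$ with $\lambda^p|\{\cM|\nabla u|>\lambda\}|\le C\delta E$. Put $\theta:=\delta\lambda^{1-p}$, and let $\tilde u$ be the truncation of $u$ to $[m-\theta,m+\theta]$, where $m$ is a median. Then $|\nabla\tilde u|\le|\nabla u|$ and $|D^s\tilde u|(B_1)\le2\theta E$. By the weak maximal inequality,
$$\lambda^p\big|\{\cM|D^s\tilde u|>\lambda\}\big|\le C\lambda^{p-1}\theta E=C\delta E.$$
By Lemma \ref{median}, if $\eps$ is small,
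$$\lambda^p\big|\{\tilde u\ne u\}\big|\le C(d,p,\delta)\,\eps^{1/(d-1)}E\le\delta E.$$
By (F5), applied to $\tilde u$ at level $2\lambda$, some $C\lambda$-Lipschitz function $v$ equals $u$ a.e.\ outside these three sets. Hence $\lambda^p|Z|\le C\delta E$, which gives the claim.
\end{proof}

We return to the minimizer $u$. By Proposition \ref{bounds} it takes values in $\{0\}\cup[\alpha,M]$. Set $\Theta(x,r):=r^{1-d}E(u,B_r(x))$.

\begin{proposition}\label{open}
The set $G:=\{x\in D:\lim_{r\to0}\Theta(x,r)=0\}$ is open, and $D\setminus G$ coincides with $D\cap J_u$ up to an $\cH$-null set.
\end{proposition}

\begin{proof}
The second assertion follows from (F1). For the first, note that (h3) and H\"older's inequality give
$$\Psi(r):=\sup_xr^{1-d}\int_{D\cap B_r(x)}a_M\,dy\to0\qquad\text{as }r\to0.$$
Let $\tau\in(0,1/4]$, put $\delta:=\tau^d$, and take $\eps$ from Lemma \ref{lipschitz}. The constants $C$ below do not depend on $\tau$.

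Suppose that $B_r=B_r(x)\subset D$ and $\Theta(x,r)\le\eps$. Let $E,v,Z$ be as in the lemma. By truncation we may assume $0\le v\le M$. By Fubini's theorem there is $\rho\in(r/2,r)$ such that the traces of $u$ on $\partial B_\rho$ equal $v$ outside a set of $\cH$ measure at most $C\delta E$. Let $w$ be the $p$-harmonic function in $B_\rho$ with boundary values $v$, so that $0\le w\le M$.

Replace $u$ by $w$ in $B_\rho$. The jumps removed cost at least $\beta_1\alpha^q$ per unit area, and those created cost at most $2\beta_2M^q$. By minimality and (j5),
\begin{equation}\label{compare}
L\int_{B_\rho}\big(|\nabla u|^p-|\nabla w|^p\big)\,dy+\beta_1\alpha^q\,\cH(J_u\cap B_\rho)\le C\delta E+2\Psi(r)r^{d-1}.
\end{equation}
Define
$$Q:=|\nabla v|^p-|\nabla w|^p-p|\nabla w|^{p-2}\nabla w\cdot\nabla(v-w).$$
Convexity gives $Q\ge0$, and Young's inequality gives $|\nabla v|^p\le2Q+C|\nabla w|^p$. The last term of $Q$ has integral zero over $B_\rho$, by the equation for $w$. Since $\nabla u=\nabla v$ a.e.\ outside $Z$ and $\int_Z|\nabla v|^p\le C\delta E$, inequality \eqref{compare} yields
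\begin{equation}\label{excess}
\int_{B_\rho}Q\,dy+\int_{Z\cap B_\rho}|\nabla u|^p\,dy+\cH(J_u\cap B_\rho)\le C\delta E+C\Psi(r)r^{d-1}.
\end{equation}
Moreover $\int_{B_\rho}|\nabla w|^p\le\int_{B_\rho}|\nabla v|^p\le CE$. By (F6), a.e.\ in $B_{\tau r}\subset B_{\rho/2}$ we therefore have
$$|\nabla u|^p\le\chi_Z|\nabla u|^p+2Q+Cr^{-d}E.$$
Integrating and using \eqref{excess}, we get $E(u,B_{\tau r})\le C\tau^dE+C\Psi(r)r^{d-1}$. Fix $\tau$ with $C\tau\le1/2$. We have proved that, for a constant $C_1$ and all balls $B_r(x)\subset D$,
\begin{equation}\label{decay}
\Theta(x,r)\le\eps\quad\Longrightarrow\quad\Theta(x,\tau r)\le\tfrac12\Theta(x,r)+C_1\Psi(r).
\end{equation}

Now let $x\in G$. Choose $r$ so small that $B_{2r}(x)\subset D$, $\Theta(x,2r)\le2^{1-d}\eps$ and $C_1\Psi\le\eps/2$ on $(0,r]$. Every $y\in B_r(x)$ then has $\Theta(y,r)\le\eps$. So \eqref{decay} can be iterated at $y$, and it gives $\Theta(y,\tau^kr)\to0$. As $\Theta(y,s)\le\tau^{1-d}\Theta(y,\tau^kr)$ for $\tau^{k+1}r\le s\le\tau^kr$, we conclude that $B_r(x)\subset G$.
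\end{proof}

\subsection{The optimal set and its smooth approximation}\label{sec:approx}

\begin{proof}[Proof of Theorem \ref{thm3}]
We first identify $\Om_*$, and then cut away a neighbourhood of its boundary.

\proofpart{1}{The optimal set}
By Proposition \ref{open}, $u\in W^{1,p}(G)$. So $\chi_{\{u>0\}}=(u\wedge\alpha)/\alpha$ is a two-valued Sobolev function in $G$, and it is constant on each component. Let $\Om_*$ be the union of the components where it equals $1$. Then $\Om_*$ is open and equals $\{u>0\}$ a.e. Its boundary $K$ lies in $\partial D\cup(D\setminus G)$. Hence, up to $\cH$-null sets,
$$J_u\subset K\subset J_u\cup\partial D,$$
and $\Om_*\in\cA(D)$. On $\partial D\setminus J_u$ we have $u^\pm=0$, because $D$ is Lipschitz. With $\gamma:=g(\cdot,u^+)+g(\cdot,u^-)$ and $\mu:=\cH\restr K$, it follows that
$$\cF(u)=\int_{\Om_*}j(x,u,\nabla u)\,dx+\int\gamma\,d\mu\ge\cJ(\Om_*).$$
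By \eqref{reduction}, $\cF(u)=\cJ(\Om_*)=\min_{\cA(D)}\cJ$.

\proofpart{2}{A cut-off at almost every point of $K$}
Fix $\eta\in(0,1)$. Mollifying the characteristic function of a thin cylinder, we find $0\le\zeta\in C_c^\infty(B_1)$, even in $y_d$ and equal to $1$ on an open set $V$, with
$$\int|\nabla\zeta|\,dy\le2\omega_{d-1},\qquad\cH(V\cap\{y_d=0\})>(1-\eta)\omega_{d-1}.$$
Let $x\in K$ be a $\mu$-Lebesgue point of $\gamma$ at which (F1) holds with $\psi=|\nabla u|^p$. Choose coordinates in which $x=0$, the tangent plane is $\{y_d=0\}$, and $u(r\,\cdot)\to s^\pm:=u^\pm(x)$ in measure on the half balls $B_1^\pm$. Put $\zeta_r:=\zeta(\cdot/r)$.

We claim that there are $\sbv$ functions $v_r$ with values in $[0,M]$, equal to $u$ outside $B_r$ and of class $W^{1,p}$ in $\Om_*$, such that
\begin{equation}\label{local}
\limsup_{r\to0}r^{1-d}\int_{B_r}\big(L|\nabla v_r|^p+g(y,v_r)|\nabla\zeta_r|\big)\,dy\le\omega_{d-1}\gamma(x).
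\end{equation}
If $g$ is continuous, $v_r=u$ works by dominated convergence. The general case is treated in Part 4.

It follows that, for all small $r<\eta$ with $\mu(\partial B_r)=0$,
\begin{equation}\label{good}
\mu(B_r\setminus rV)\le\eta\,\mu(B_r),\qquad\int_{B_r}\big(L|\nabla v_r|^p+g(y,v_r)|\nabla\zeta_r|\big)\,dy\le\int_{B_r}(\gamma+\eta)\,d\mu.
\end{equation}

\proofpart{3}{Covering}
Here the constants do not depend on $\eta$. By the Vitali--Besicovitch theorem, finitely many disjoint balls $B^i$ as in \eqref{good} cover $K$ up to a set of $\mu$-measure at most $\eta$. Removing from $K$ the corresponding copies of $V$ leaves a compact set of measure at most $C\eta$. Cover it by finitely many balls centred on $K$, with radii $\rho_k<\eta$ such that $\sum\rho_k^{d-1}\le C\eta$. For each of them take a smooth nonnegative cut-off, equal to $1$ on the ball and supported in its double, whose gradient has integral at most $C\rho_k^{d-1}$.

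Let $\Phi$ be the sum of the cut-offs of both families. Let $v$ equal the corresponding $v_r$ in each $B^i$, and $u$ elsewhere. Then $\Phi\ge1$ on $K$, while $\Phi=0$ and $v=u$ outside the $2\eta$-neighbourhood $K_{2\eta}$ of $K$. By \eqref{good} and (g4),
$$\sum_i\int_{B^i}L|\nabla v|^p\,dy+\int g(y,v)|\nabla\Phi|\,dy\le\int\gamma\,d\mu+C\eta.$$
By the coarea formula and Sard's theorem, $\Phi$ has a regular value $t\in(0,1)$ such that $\cH$-a.e.\ point of $\{\Phi=t\}$ is a Lebesgue point of $v$ and
$$\int_{\{\Phi=t\}}g(y,v)\,d\cH\le\int g(y,v)|\nabla\Phi|\,dy.$$
The set $\Om:=\Om_*\cap\{\Phi<t\}\Subset\Om_*$ is smooth, with boundary in $\{\Phi=t\}$. Testing with $v$ gives
$$\cJ(\Om)\le\cF(u)+C\eta+2\int_{D\cap K_{2\eta}}a_M\,dy.$$
Since $K$ is compact and $|K|=0$, the right-hand side tends to $\cF(u)$ as $\eta\to0$. This completes the proof for continuous $g$.

\proofpart{4}{Proof of \eqref{local} when $g$ is discontinuous in $s$}
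As $g$ is continuous in $x$, it suffices to arrange that $\int_{B_r}|\nabla v_r|^p=o(r^{d-1})$ and that $v_r(r\,\cdot)=s^\pm$ on $B_1^\pm\cap\operatorname{spt}\zeta$ outside a set of measure $o(1)$.

On each cap $U_b:=B_1\cap\{y_d>b\}$ with $0<b\le1/2$ we have $E(u_r,U_b)\to0$, by the choice of $x$. Let $m_r$ be a median of $u(r\,\cdot)$ in $U_{1/2}$. Lemma \ref{median} shows that $r^{-1/p'}(u(r\,\cdot)-m_r)\to0$ in measure on each cap, hence on $B_1^+$. Comparing the radii $r$ and $r/2$ gives $m_r-m_{r/2}=o(r^{1/p'})$. Since $m_r\to s^+$, a sum over dyadic radii gives $m_r-s^+=o(r^{1/p'})$. The same holds on $B_1^-$. So there is $\ell_r=o(r^{1/p'})$ with
$$\big|\{y\in B_1^\pm:|u(ry)-s^\pm|>\ell_r\}\big|\to0.$$
For small $r$ choose a $1$-Lipschitz function $\psi_r$ with $|\psi_r|\le\ell_r$ and $\psi_r(s)=s-s^\pm$ for $|s-s^\pm|\le\ell_r$. Fix $\varphi\in C_c^\infty(B_1;[0,1])$ equal to $1$ on $\operatorname{spt}\zeta$. Let $v_r$ be the truncation to $[0,M]$ of $u-\varphi(\cdot/r)\psi_r(u)$. It takes the required values, and
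$$\int_{B_r}|\nabla v_r|^p\,dy\le C\int_{B_r}|\nabla u|^p\,dy+C_\varphi\,\ell_r^pr^{d-p}=o(r^{d-1}).\qedhere$$
\end{proof}

\section{Counterexamples and open problems}\label{sec:comments}

In the following examples $p=q=2$ and $j=|\xi|^2+j_0(x,s)$, with $j_0=0$ for $x\notin D$. Unless stated otherwise, $g=s^2$. Each example satisfies every hypothesis of \cite{BM}, with $\kappa=0$; the threshold imposed there on $q$ is below $5/3$ when $p=2$. Each also satisfies two of the three conditions (h1)--(h3).

\begin{example}[Without (h2) the perimeter can be infinite]\label{ex1}
Choose balls $B^k$ of small radii $r_k$, whose doubles $2B^k\subset D$ are disjoint, with $\sum r_k^{d-1}=\infty$. For instance, place a fine grid of balls in each of infinitely many disjoint cubes. Then $A:=\bigcup B^k$ has infinite perimeter. Let $j_0(x,s)=-1$ if $x\in B^k$ and $s\ge r_k$ for some $k$, and let $j_0(x,s)=1$ otherwise.

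Let $u\in\X_D$ have finite energy and vanish outside a measurable set $\Om\subset D$. Put
$$N_k:=\big(B^k\cap\{u<r_k\}\big)\cup\big(\Om\cap2B^k\setminus B^k\big).$$
Then
$$\int_\Om j_0(x,u)\,dx\ge\sum_k\big(|N_k|-|B^k|\big)+\Big|\Om\setminus\bigcup_k2B^k\Big|.$$
The function $w:=u^2\wedge r_k^2$ equals $r_k^2\chi_{B^k}$ in $2B^k\setminus N_k$. Take $X\in C_c^1(2B^k;\R^d)$ equal to the outer normal on $\partial B^k$, with $|X|\le1$ and $|\operatorname{div}X|\le C/r_k$. Since $|\nabla w|\le2r_k|\nabla u|\chi_{N_k}$ in $2B^k$,
\begin{align*}
r_k^2\per(B^k)-Cr_k|N_k|&\le\int w\operatorname{div}X\,dx\le|Dw|(2B^k)\\
&\le r_k^2|N_k|+\int_{2B^k}|\nabla u|^2\,dx+\int_{J_u\cap2B^k}\big(|u^+|^2+|u^-|^2\big)\,d\cH.
\end{align*}
Take the radii so small that $Cr_k+r_k^2\le1/2$, and put $m:=\sum_k\big(r_k^2\per(B^k)-|B^k|\big)$. Summing over $k$, we obtain
\begin{equation}\label{calibration}
\int_\Om j(x,u,\nabla u)\,dx+S(u)\ge m+\frac12\sum_k|N_k|+\Big|\Om\setminus\bigcup_k2B^k\Big|\ge m+\frac12|\Om\triangle A|.
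\end{equation}
Testing with $\sum_{k\le n}r_k\chi_{B^k}$ shows that $\cJ(B^1\cup\dots\cup B^n)\to m$. Hence every optimal set coincides a.e.\ with $A$ and has infinite perimeter. In particular $\cJ$ has no minimizer in $\cA(D)$.
\end{example}

\begin{example}[Without (h1) the functional $\cF$ can have no minimizer]
In Example \ref{ex1} keep only the ball $B^1$, and change $g$ to $2s^2$ for $x\in\partial B^1$. Slightly larger concentric balls show that $\inf\cF$ is still $m$. By \eqref{calibration}, a minimizer would be at least $r_1$ in $B^1$ and zero outside. Its energy would then be at least $m+r_1^2\per(B^1)$, which is impossible.
\end{example}

\begin{example}[Without (h3) there can be no optimal set in $\cA(D)$]
Let $(x_k)$ be dense in $D$, let $r_k=2^{-k}$ and $B^k=B_{r_k}(x_k)$, and put
$$j_0(x,s):=1+\sum_k\frac k{r_k}\chi_{B^k}(x)-\Lambda\chi_{[1,\infty)}(s).$$
The sum belongs to $L^t$ for every $1\le t<d$. For large $\Lambda$, testing with $u=1$ gives $\cJ(D)<0$, so the empty set is not optimal. A nonempty $\Om\in\cA(D)$ contains $\overline{B^k}$ for infinitely many $k$. By truncation, only functions with $0\le u\le1$ matter in $\cJ(\Om)$. Restricting them to $\Om\setminus\overline{B^k}$ gives
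$$\cJ\big(\Om\setminus\overline{B^k}\big)\le\cJ(\Om)+\Big(\Lambda+\frac{d-k}{r_k}\Big)|B^k|<\cJ(\Om)$$
for large such $k$. Thus $\cJ$ has no minimizer in $\cA(D)$, and the exponent $d$ in (h3) cannot be lowered.
\end{example}

We leave two questions unanswered.

\medskip
{\bf Question 1.} Condition (h2) excludes the limiting case $c=0$ of \eqref{model}. For which data $f$ does Theorem \ref{thm3} hold in that case?

\medskip
{\bf Question 2.} If (g3) and (g4) hold at every point, continuity of $g$ in $x$ is used only to approximate $\Om_*$ by smooth sets. For which lower semicontinuous $g$ does the minimum on $\cA(D)$ equal the infimum over Lipschitz sets?

\end{document}
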